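\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{statement}{Original Statement}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Cherry without the Cake:\\
A Correction and a Short Proof of the Cherry-Picking Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier \emph{cherry-picks} when it selects a weaker candidate over a
stronger one from the same group. The main theorem of Favier and Calders says
that this can be unavoidable: if fairness compares a strictly monotone metric
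across groups, and the metric is not constant on Pareto-optimal models, then for
some groups and some performance objective every optimal model cherry-picks.
We show that the statement is false in this generality, even for uniformly
distributed scores, and we give a short proof of a corrected version. Once
constant scores are excluded, the theorem holds for every strictly increasing
function of the joint true negative and true positive rates. For metrics that
also depend on the population, it holds under a condition on one subgroup, which
an open and dense set of metrics satisfies. The proof uses one quadratic penalty
and one limit, and needs neither cake-cutting theory nor derivatives.
\end{abstract}

\section{Introduction}

A common way to train a fair classifier is to maximize performance minus a
penalty for treating two groups differently. The penalty sees only group
statistics, so it does not protect the ranking of individuals inside a group.
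Favier and Calders \cite{FC} argue that the optimizer may have to violate this
ranking. Their main result, Theorem~9 of the arXiv version, asserts that this can
happen for every strictly monotone fairness utility that is not constant on
Pareto-optimal models.

That assertion cannot be proved at its printed strength, because it is false. It
fails for a trivial reason when all individuals have the same score. It also
fails for a substantial one: on a suitable population, a weighted balanced
accuracy never requires cherry-picking, whatever the groups and the performance
objective (Theorem~\ref{thm:counter}).

The phenomenon itself is real, and has a short explanation. Make one group very
small, and choose a performance objective that heavily penalizes any shortfall
from a target model. An optimal model must then almost match the target's
performance and fairness. For a well-chosen target, models that respect the
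ranking cannot do both. This proves the corrected theorem
(Theorems~\ref{thm:main} and~\ref{thm:rates}).

\section{Understanding Why Cherry-Picking Pays}

\begin{example}\label{ex:loan}
You run a bank that earns $1$ on a repaid loan and loses $2$ on a default. Nine
tenths of your applicants form a majority whose members repay with probability
$0.4$. In the minority, half repay with probability $0.1$ and half with
probability $0.3$. No loan is profitable. Yet if you refuse everyone, your
accuracy is $0.8$ on the minority and $0.6$ on the majority, and a regulator
charges you the absolute difference.

Let $x,y\in[0,\frac12]$ be the fractions of the minority that get a loan and have
score $0.1$ and $0.3$ respectively. Let $z$ be the fraction of the majority that
gets one. The accuracy gap is $D=0.2-0.8x-0.4y+0.2z$, and your objective is
\[
-0.17x-0.11y-0.72z-|D|=-0.0425-0.025y-0.7625z-\bigl(|D|-0.2125D\bigr).
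\]
It is maximal only at $y=z=0$, $x=\frac14$. You lend to some of the weakest
applicants and to nobody else, because they are the cheapest way to lose accuracy.
\end{example}

Write $p(x)=P(\mathbf y=1\mid x)$ for the \emph{score} of an individual $x$, and
$h(x)$ for the probability that a model selects $x$.

\begin{definition}[Cherry-picking \cite{FC}]
A model $h$ \emph{cherry-picks} on a group $G$ if there are $x,x'\in G$ with
$p(x)<p(x')$, $h(x)>0$ and $h(x')<1$. It \emph{cherry-picks} if it does so on
one of the sensitive groups.
\end{definition}

\section{Related Works and Contributions}

\subsection{On Threshold Rules}
For statistical parity and equal opportunity, a linear objective is maximized by
selecting the highest scores in each group \cite{CD,HPS}. Baumann, Hann\'ak and
Heitz \cite{BHH} showed that under predictive parity it can be optimal to select
the lowest scores, namely when the target precision is below the base rate of the
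group. Condition (b) of Theorem~\ref{thm:main} is an analogue of this for general
metrics. Wilms and Heitz \cite{WH} showed that, for fairness measures built from
expected utilities, thresholds of these two kinds trace the whole
fairness--performance frontier. Example~\ref{ex:loan} belongs to their setting,
and the first step of our counterexample is close to their exchange argument.

\subsection{On Cherry-Picking}
The framework we use is due to Favier and Calders \cite{FC}. So are two ideas
that we keep: making one group tiny, and tailoring the evaluation metric to a
chosen model. Their argument also uses a partition with nested sets of achievable
rates, a theorem on functions whose partial derivatives have zero product, a
monotone extension theorem, and Weller's theorem. We need none of these, and we
use no result of \cite{FC}. We know of no earlier correction or simplification of
their theorem.

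Condition (a) of Theorem~\ref{thm:main} is a form of \emph{levelling down}
\cite{MWR}. It resembles the group skew under which Liang et al.\ \cite{LLMO} find
Pareto-dominated errors on the fairness--accuracy frontier.

\subsection{On the Tools}
The optimality of thresholds is the argument of Neyman and Pearson \cite{NP}, and
quadratic penalties go back to Courant \cite{Co}. Apart from compactness, we
quote two classical facts. In an atomless probability space, a measurable set has
measurable subsets of every smaller measure \cite{Si}. By Steiner's formula
\cite{Sc}, passing from a compact convex subset of the unit square to its
$\delta$-neighborhood adds area $O(\delta)$ as $\delta\to0$, uniformly in the set.

\section{Notation \& Definitions}

\subsection{Models and Rates}
A \emph{classification problem} is a probability space $(X,\mu)$ with a
measurable score $p\colon X\to[0,1]$. We always assume that $\mu$ is atomless, and
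``$p$ is constant'' means constant almost everywhere. A \emph{model} is a
measurable $h\colon X\to[0,1]$. The models $\zero$ and $\one$ select nobody and
everybody.

A \emph{group} is a set $G$ of positive measure. We write $\EE_G$ for the mean
over $G$ and $\pi_G=\EE_G\,p$ for the base rate. The \emph{rates} of $h$ on $G$
are the probabilities of a true negative and of a true positive:
\[
r_G(h)=(\eta,\rho)=\bigl(\EE_G[(1-h)(1-p)],\ \EE_G[hp]\bigr).
\]
Rates are compared coordinatewise, and $\eta(r)$ is the first coordinate of $r$.
The set of achievable rates, called $\operatorname{IPS}(G)$ in \cite{FC}, is
denoted $K_G$. It is convex and compact, since the models form a convex, weakly
compact subset of $L^2(\mu)$. A model is \emph{Pareto-optimal} if its rates are
maximal in $K_X$. If $\{A,B\}$ is a partition of $X$ into two groups, then
\begin{equation}\label{eq:mix}
r_X(h)=\mu(A)\,r_A(h)+\mu(B)\,r_B(h),
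\end{equation}
and every pair in $K_A\times K_B$ is realized by some model.

\subsection{The Fairness Problem}
The following notions are those of \cite{FC}, with $\lambda$ denoting area.

\begin{definition}[Utilities and metrics]
A \emph{utility} is a real function $\F(r,C)$ of a point $r\in[0,1]^2$ and a
Borel set $C\subseteq[0,1]^2$. It is $C^1$ in $r$, and jointly continuous when
sets are compared by $\lambda(C\triangle C')$. We put $\F_G(r)=\F(r,K_G)$ and
$\F_G(h)=\F_G(r_G(h))$. An \emph{evaluation metric} is a utility $\E$ with $\E_X$
non-decreasing on $K_X$. A utility is \emph{strict on $G$} if
$\F_G(r)<\F_G(r')$ for all distinct $r\le r'$ in $K_G$.
\end{definition}

\begin{definition}[Fairness problem]
Given a partition of $X$ into two sensitive groups $A,B$ and an evaluation metric
$\E$, a \emph{solution} is a model that maximizes
\begin{equation}\label{eq:problem}
\E_X(h)-\bigl|\F_A(h)-\F_B(h)\bigr|.
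\end{equation}
We say that $\F$ \emph{forces cherry-picking} if, for some $A$, $B$ and $\E$,
every solution cherry-picks.
\end{definition}

Solutions always exist, because \eqref{eq:problem} is a continuous function on
$K_A\times K_B$.

\section{When Cherry-Picking Is Never Needed}\label{sec:false}

In our terminology, Theorem~9 of \cite{FC} reads as follows.

\begin{statement}
A strict evaluation metric $\F$ that is not constant on the Pareto-optimal models
of $X$ forces cherry-picking.
\end{statement}

\begin{example}[Constant scores]\label{ex:constant}
Let $p\equiv\frac13$ and let $\F=\eta+\rho$ be the accuracy. Every model is
Pareto-optimal, and accuracy ranges over $[\frac13,\frac23]$. No model
cherry-picks, since no two scores differ.
\end{example}

Excluding constant scores does not rescue the statement.

\begin{theorem}\label{thm:counter}
Let $X=[\frac13,\frac23]$, with the uniform measure and $p(x)=x$. There is a
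utility $\F$ such that:
\begin{itemize}
\item $\F$ is strict on every classification problem in which both labels have
positive probability, and in particular on $X$ and all its groups;
\item $\F$ is not constant on the Pareto-optimal models of $X$;
\item for every partition and every evaluation metric, some solution does not
cherry-pick.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The utility is essentially five times the true positive rate plus the true
negative rate, adjusted to be continuous at sets of area zero. On every group it
climbs from the same minimum at $\zero$ to the same maximum at $\one$.

One place where the argument of \cite{FC} breaks is its last step. There a
solution is taken to maximize $\E$, computed on the minority alone, along a level
set of $\F$. But \eqref{eq:problem} computes $\E$ at the pooled rates
\eqref{eq:mix}, and a nonlinear $\E$ need not equal the weighted mean of its
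values on the groups.

\section{Shrinking a Group to a Minority}

Call a point of $K_G$ \emph{improvable} if another point of $K_G$ is strictly
larger in both coordinates.

\begin{lemma}\label{lem:improve}
Let $G$ be a group.
\begin{enumerate}
\item[(i)] If $h$ does not cherry-pick on $G$, then $r_G(h)$ is unimprovable.
\item[(ii)] If $p$ is not constant on $G$, then each model $h\equiv s$ with
$0<s<1$ has improvable rates, and improvable points are dense in $K_G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $t=\sup\{p(x):x\in G,\ h(x)<1\}$, with $\sup\emptyset=0$. On $G$ we have
$h=1$ where $p>t$ and $h=0$ where $p<t$. So $h$ maximizes
$\EE_G[h(p-t)]=t\eta+(1-t)\rho-t(1-\pi_G)$.

(ii) For small $\delta>0$, the model $s+\delta(p-\pi_G)$ raises both rates by
$\delta\operatorname{Var}_G(p)>0$. Mixing any point with an arbitrarily small
weight of an improvable point gives an improvable point.
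\end{proof}

Sets will converge in the Hausdorff distance. By Steiner's formula,
$K_{G_n}\to K_G$ implies $\lambda(K_{G_n}\triangle K_G)\to0$. Hence
\begin{equation}\label{eq:cont}
K_{G_n}\to K_G\ \text{ and }\ r_n\to r
\quad\Longrightarrow\quad \F_{G_n}(r_n)\to\F_G(r).
\end{equation}

\begin{lemma}\label{lem:shrink}
For every group $S$ there are partitions $\{A_n,B_n\}$ of $X$ into two groups
with $\eps_n:=\mu(A_n)\to0$, $K_{A_n}\to K_S$ and $K_{B_n}\to K_X$.
\end{lemma}
\begin{proof}
For $n\ge2$, cut $S$ into $n$ bands on each of which $p$ varies by at most $1/n$.
Let $A_n$ consist of a fraction $1/n$ of each band. A model on $S$ can be copied
to $A_n$, or conversely, by using its mean on each band, and this changes each
rate by at most $1/n$. By \eqref{eq:mix}, each rate of a model on $B_n$ is within
$\eps_n$ of its rate on $X$.
\end{proof}

The next lemma is the only step of the proof that involves the optimization
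problem. It says that, unless cherry-picking is forced, any pair of targets can
be matched by unimprovable points.

\begin{lemma}\label{lem:key}
Suppose that $\F$ does not force cherry-picking. For every group $S$ and all
$a\in K_S$, $b\in K_X$, there are unimprovable points $a'\in K_S$, $b'\in K_X$ with
\begin{equation}\label{eq:match}
b'\ge b\qquad\text{and}\qquad
|\F_S(a')-\F_X(b')|\le|\F_S(a)-\F_X(b)|.
\end{equation}
If $b=r_X(\zero)$, they can be chosen so that also $\eta(a')\ge\eta(a)$.
\end{lemma}
\begin{proof}
Take the partitions of Lemma~\ref{lem:shrink}, and points $a_n\in K_{A_n}$,
$b_n\in K_{B_n}$ converging to $a$, $b$. If $b=r_X(\zero)$, take
$b_n=r_{B_n}(\zero)$. Put $z_n=\eps_na_n+(1-\eps_n)b_n$ and
\begin{equation}\label{eq:penalty}
\E_n(r)=\eps_n(\eta+\rho)-\eps_n^{-3}\,\|(z_n-r)_+\|^2,\qquad r=(\eta,\rho),
\end{equation}
where the positive part is taken in each coordinate. This function is $C^1$ and
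strictly increasing, so it is an evaluation metric.

By assumption, the resulting problem has a solution that does not cherry-pick.
Let $a_n'$, $b_n'$, $z_n'$ be its rates on $A_n$, $B_n$, $X$. Its objective is at
least that of $(a_n,b_n)$, and $0\le\eta+\rho\le1$ on $K_X$, so
\begin{equation}\label{eq:compare}
\eps_n^{-3}\|(z_n-z_n')_+\|^2+|\F_{A_n}(a_n')-\F_{B_n}(b_n')|
\le|\F_{A_n}(a_n)-\F_{B_n}(b_n)|+\eps_n .
\end{equation}
The right side converges by \eqref{eq:cont}. Therefore, in each coordinate,
\begin{equation}\label{eq:short}
\eps_n(a_n'-a_n)+(1-\eps_n)(b_n'-b_n)=z_n'-z_n\ge-O(\eps_n^{3/2}).
\end{equation}

Pass to a subsequence with $a_n'\to a'\in K_S$ and $b_n'\to b'\in K_X$. In the
limit, \eqref{eq:short} and \eqref{eq:compare} give \eqref{eq:match}. If a point
of $K_S$ improved $a'$, nearby points of $K_{A_n}$ would improve $a_n'$ for large
$n$, against Lemma~\ref{lem:improve}(i). The same applies to $b'$.

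Finally, if $b_n=r_{B_n}(\zero)$, then $\eta(b_n')\le\eta(b_n)$. So
\eqref{eq:short} gives $\eta(a_n')\ge\eta(a_n)-O(\eps_n^{1/2})$, and the last
claim follows.
\end{proof}

\section{When Cherry-Picking Is Forced}

It remains to find targets that cannot be matched. They exist if some group does
worse than the population at its best, or better than the population under a
trivial model.

\begin{theorem}\label{thm:main}
Suppose that $p$ is not constant. A utility $\F$ forces cherry-picking if there
is a group $S$ for which one of the following holds:
\begin{enumerate}
\item[(a)] $\F$ is strict on $X$, and $\max_{K_S}\F_S<\max_{K_X}\F_X$;
\item[(b)] $\F$ is strict on $S$, $p$ is not constant on $S$, $p<1$ almost
everywhere on $X$, and
\[
\F_S(\zero)>\max\{\F_S(\one),\F_X(\zero)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\F$ does not force cherry-picking.

(a) Let $a$ maximize $\F_S$. By Lemma~\ref{lem:improve}(ii), there is an
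improvable $b\in K_X$ with $\F_X(b)>\F_S(a)$. Take $a',b'$ from
Lemma~\ref{lem:key}. We have $b'\ge b$, and $b'\ne b$ because $b'$ is
unimprovable. Hence
\[
\F_X(b')-\F_S(a')>\F_X(b)-\F_S(a)>0,
\]
which contradicts \eqref{eq:match}.

(b) Fix $\ell$ with $\max\{\F_S(\one),\F_X(\zero)\}<\ell<\F_S(\zero)$. The set
$L=\{r\in K_S:\F_S(r)\le\ell\}$ is compact, and contains $r_S(\one)$ but not
$r_S(\zero)$. Call a point \emph{rightmost} in a set if it maximizes $\eta$ there.
Since $p<1$, the only rightmost point of any $K_G$ is $r_G(\zero)$. A point with
$\F_S<\ell$ can move a little towards $r_S(\zero)$ without leaving $L$, so
\begin{equation}\label{eq:right}
\text{every rightmost point of $L$ has $\F_S=\ell$.}
\end{equation}
Let $a$ be such a point. As $r_S(\one)$ is not one and $r_S(\zero)\notin L$, we
have $0<\eta(a)<1-\pi_S$.

Apply Lemma~\ref{lem:key} with $b=r_X(\zero)$. Then $b'=b$, so \eqref{eq:match}
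gives $\F_S(a')\le\ell$. Thus $a'\in L$, and $\eta(a')\ge\eta(a)$ must be an
equality. Some model $h\equiv s$ with $0<s<1$ has rates $c\in K_S$ with
$\eta(c)=\eta(a')$. Since $c$ is improvable and $a'$ is not, $c$ lies strictly
below $a'$. So $\F_S(c)<\ell$, although $c$ is a rightmost point of $L$. This
contradicts \eqref{eq:right}.
\end{proof}

When the utility ignores its second argument, the hypothesis of the Original
Statement supplies the group $S$. For such a utility, being strict on all problems
means being strictly increasing in each coordinate on the triangle
$T=\{\eta,\rho\ge0,\ \eta+\rho\le1\}$. Indeed, every rectangle
$[0,1-\pi]\times[0,\pi]$ is the set of rates of a problem with scores in
$\{0,1\}$.

\begin{theorem}\label{thm:rates}
Suppose that $p$ is not constant, and let $\F(r,C)=f(r)$ be a utility with $f$
strictly increasing on $T$. If $\F$ is not constant on the Pareto-optimal models,
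then it forces cherry-picking.
\end{theorem}
\begin{proof}
Write $\pi=\pi_X$, $X_0=\{p=0\}$ and $X_1=\{p=1\}$. For every group,
$\F_G(\zero)=f(1-\pi_G,0)$ and $\F_G(\one)=f(0,\pi_G)$. Exchanging the labels,
that is, replacing $p,h,(\eta,\rho)$ by $1-p,1-h,(\rho,\eta)$, preserves
cherry-picking. Up to this symmetry there are three cases.

\emph{Both $X_0$ and $X_1$ are null.} By symmetry, assume
$\F_X(\zero)\ge\F_X(\one)$. Obtain $S$ from $X$ by deleting half of $\{p>\pi\}$.
Then $p$ is not constant on $S$, and $\pi_S<\pi$. So
$\F_S(\zero)>\F_X(\zero)\ge\F_X(\one)>\F_S(\one)$, and (b) holds.

\emph{Only $X_1$ is null.} Let $S$ be $X_0$ together with a piece of $\{p>0\}$ of
small positive measure. As the piece shrinks, $\F_S(\zero)\to f(1,0)$ and
$\F_S(\one)\to f(0,0)$. Since $f(1,0)>f(1-\pi,0)>f(0,0)$, condition (b) holds for
a small enough piece.

\emph{Neither is null.} For small $\theta>0$, obtain $S$ by deleting measure
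$\theta(1-\pi)$ from $X_0$ and $\theta\pi$ from $X_1$. Then $\pi_S=\pi$, so
$e=(1-\pi,\pi)$ bounds both $K_S$ and $K_X$ from above. Also $e\notin K_X$, for
otherwise all Pareto-optimal models would have rates $e$. Let $a$ maximize $f$ on
$K_S$. Labelling the deleted individuals correctly shows that
$b=(1-\theta)a+\theta e\in K_X$. Hence $a\ne e$, so $f(b)>f(a)$, and (a) holds.
\end{proof}

The proof gives some additional information:
\begin{itemize}
\item The evaluation metric can be taken of the form \eqref{eq:penalty}, which is
strict, concave and a function of the rates alone.
\item Solutions cannot be repaired on a null set, since a model equal almost
everywhere to a solution is again a solution.
\item Derivatives of $\F$ play no role, and continuity is used only through
\eqref{eq:cont}.
\end{itemize}

Two further results describe what remains of the Original Statement for arbitrary
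utilities. The first says that the exceptions are rare. The second says that the
original hypotheses suffice, for non-constant scores, if performance is evaluated
group by group, as in the last step of the argument in \cite{FC}. Both are proved
in the Appendix.

\begin{proposition}\label{prop:generic}
Suppose that $p$ is not constant. Among the utilities that are strict on $X$,
those satisfying condition (a) for some $S$ form an open and dense set in the
topology of uniform convergence.
\end{proposition}

\begin{proposition}\label{prop:groupwise}
Suppose that $p$ is not constant. Let $\F$ be strict on $X$ and not constant on
the Pareto-optimal models. Then there are a partition $\{A,B\}$ and an evaluation
metric $\E$ such that every maximizer of
\[
\mu(A)\,\E_A(h)+\mu(B)\,\E_B(h)-|\F_A(h)-\F_B(h)|
\]
cherry-picks.
\end{proposition}

\begin{example}[Example~\ref{ex:loan} Revisited]
Let $\F$ be the accuracy and $S$ the minority. Then $\F_S(\zero)=0.8$,
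$\F_S(\one)=0.2$ and $\F_X(\zero)=0.62$, so condition (b) holds. The rightmost
point in its proof describes what the bank does: it brings the accuracy of the
minority down to a given level with as few defaults as possible.
\end{example}

\section{Conclusions, Future Work and Limitations}

We have not proved the Original Statement, which Example~\ref{ex:constant} and
Theorem~\ref{thm:counter} refute. For non-constant scores, we have proved its
conclusion for strictly increasing functions of the rates that are not constant
on Pareto-optimal models, and for an open and dense set of general strict
utilities. The warning of Favier and Calders therefore stands, with exceptions.

As in \cite{FC}, the groups and the evaluation metric are chosen adversarially,
so the results do not say how often cherry-picking occurs in practice. Precision
is not covered, since it has no continuous extension to the model $\zero$; it is
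treated in \cite{BHH}. Conditions (a) and (b) are sufficient, and we do not claim
that they are necessary. We leave open an exact description of the utilities that
never force cherry-picking.

\section*{Appendix}

Nothing below is needed for Theorems~\ref{thm:main} and~\ref{thm:rates}.

We start with an observation on areas. If $p$ is not constant on $G$, then by
Lemma~\ref{lem:improve}(ii) the set $K_G$ contains the segment from $r_G(\zero)$
to $r_G(\one)$ and a point off its line. So $K_G$ has positive area and is the
closure of its interior. If $G,G'$ are two such groups with different base rates,
then $K_G\ne K_{G'}$, and therefore
\begin{equation}\label{eq:area}
\lambda(K_G\triangle K_{G'})>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{The utility.} For a Borel set $C$, put
\[
m=\lambda(C),\qquad u=2\int_C\eta\,d\lambda,\qquad v=2\int_C\rho\,d\lambda .
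\]
These are Lipschitz functions of $C$ with respect to $\lambda(C\triangle C')$.
The function $\gamma(\rho)=1-\bigl((1-3\rho)_+\bigr)^2$ is $C^1$ and
non-decreasing, with $\gamma(0)=0$ and $\gamma=1$ on $[\frac13,1]$. Thus
\[
\F(\eta,\rho,C)=\frac{\gamma(\rho)+5mu\rho+mv\eta-uv}{1+4uv}
\]
is a utility. If $m>0$, it is strictly increasing in both rates, so it is strict
on every problem with non-constant scores. If the score is a constant in $(0,1)$,
no two distinct achievable rates are comparable, and strictness is automatic.

Let $G$ be any group of $X$. Then $p$ is not constant on $G$, so $m>0$ for
$C=K_G$. The map $h\mapsto1-h$ reflects $K_G$ through the point
$\frac12(1-\pi_G,\pi_G)$, so $u=m(1-\pi_G)$ and $v=m\pi_G$. In terms of the
false positive probability $\varphi=\EE_G[h(1-p)]=1-\pi_G-\eta$, we obtain
\begin{equation}\label{eq:form}
\F_G=\frac{\gamma(\rho)+\alpha\,(\rho-\kappa\varphi)}{1+4uv},
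\qquad \alpha=\frac{5uv}{\pi_G}>0,
\qquad 0<\kappa=\frac{\pi_G}{5(1-\pi_G)}\le\frac25 .
\end{equation}
In particular, $\F_G(\zero)=0$ and $\F_G(\one)=1$. Up to null sets, $\zero$ and
$\one$ are the only maximizers of $\eta$ and of $\rho$ respectively, so both are
Pareto-optimal. This proves the first two claims.

We have $\rho-\kappa\varphi=\EE_G[h\,(p-\kappa(1-p))]$ and
$p-\kappa(1-p)\ge\frac1{15}$. So $\F_G$ increases when more individuals are
selected, and takes values in $[0,1]$. If we select the top fraction $s$ of $G$,
it increases continuously and strictly with $s$. Hence each level $\ell\in[0,1]$
is attained on $G$ by a threshold model, the indicator of $\{p>t\}$ for some
$t\in[\frac13,\frac23]$, whose rates depend continuously on $\ell$.

Now fix a partition $\{A,B\}$, an evaluation metric and a solution $h$. We turn
$h$ into a model that uses one threshold per group.

\emph{Step 1: pass to thresholds.} On each $G\in\{A,B\}$, replace $h$ by the
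threshold model $g$ of the same level $\ell_G=\F_G(h)$. Let $t$ be its threshold,
and let $\Delta\rho,\Delta\varphi$ be the resulting changes on $G$. From
$(g-h)(p-t)\ge0$ we get $t\,\Delta\varphi\le(1-t)\Delta\rho$. If $\Delta\rho>0$,
then $\Delta\varphi\le2\Delta\rho$, so $\Delta\rho-\kappa\Delta\varphi>0$ and
\eqref{eq:form} would have increased. Therefore $\Delta\rho\le0$.

The term $\gamma(\rho)$ has thus not increased, and equality of the levels gives
$\Delta\rho-\kappa\Delta\varphi\ge0$. It follows that
$\Delta\varphi\le\Delta\rho/\kappa\le2\Delta\rho$. So on each group, and hence on
$X$, the rate $\rho$ has not increased and $\eta+2\rho$ has not decreased.

\emph{Step 2: lower the thresholds.} As $\tau$ runs from $0$ to $1$, use on each
group $G$ the threshold model of level $(1-\tau)\ell_G+\tau$. The fairness gap is
$(1-\tau)|\ell_A-\ell_B|$, which does not increase. A newly selected individual
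contributes $3p-1\ge0$ to $\eta+2\rho$, so this quantity does not decrease. At
$\tau=1$ the overall rate $\rho$ is maximal. By continuity, for some $\tau$ it
equals that of $h$, and then the overall rate $\eta$ is at least that of $h$.

The model so obtained has rates at least $r_X(h)$ and no larger gap. It is
therefore a solution, and it does not cherry-pick.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
A strict inequality between two maxima survives small uniform perturbations, so
the set is open. For density, fix $\F$ and $\delta>0$. Obtain $S$ from $X$ by
deleting a piece of $\{p>\pi_X\}$ of small positive measure. By \eqref{eq:mix},
$K_S\to K_X$ as the piece shrinks. By \eqref{eq:cont} and compactness, we can thus
arrange that $\max_{K_S}\F_S<\max_{K_X}\F_X+\delta$. By \eqref{eq:area},
$d=\lambda(K_S\triangle K_X)$ is positive. The utility
\[
\F(r,C)-\delta\min\{1,\lambda(C\triangle K_X)/d\}
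\]
is within $\delta$ of $\F$. It leaves $\F_X$ unchanged and lowers $\F_S$ by
$\delta$, so it satisfies (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:groupwise}]
By hypothesis, some maximal point $b$ of $K_X$ does not maximize $\F_X$. By
Lemma~\ref{lem:improve}(ii), some improvable $a\in K_X$ has $\F_X(a)>\F_X(b)$.

Apply Lemma~\ref{lem:shrink} with $S=X$. For large $n$, both $K_{A_n}$ and
$K_{B_n}$ have positive area, so $p$ is constant on neither group. If their base
rates agree, move a very small piece of $A_n\cap\{p>\pi_{A_n}\}$ to $B_n$. This
separates the base rates and preserves the other properties. By \eqref{eq:area},
$d_n=\lambda(K_{A_n}\triangle K_{B_n})>0$.

Choose $a_n\in K_{A_n}$ and $b_n\in K_{B_n}$ converging to $a$ and $b$. With
$\eps_n=\mu(A_n)$, put
\[
z_n(C)=b_n+\frac{\lambda(C\triangle K_{B_n})}{d_n}\,(a_n-b_n),
\qquad
\E_n(r,C)=-\eps_n^{-2}\,\|(z_n(C)-r)_+\|^2 .
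\]
This is an evaluation metric, with target $a_n$ on $A_n$ and $b_n$ on $B_n$.
Suppose that for every large $n$ some maximizer does not cherry-pick, and let
$a_n',b_n'$ be its group rates. Comparison with $(a_n,b_n)$ gives
\begin{multline*}
\eps_n^{-1}\|(a_n-a_n')_+\|^2+(1-\eps_n)\eps_n^{-2}\|(b_n-b_n')_+\|^2\\
+|\F_{A_n}(a_n')-\F_{B_n}(b_n')|\le|\F_{A_n}(a_n)-\F_{B_n}(b_n)| .
\end{multline*}
As in Lemma~\ref{lem:key}, a subsequence converges to unimprovable points
$a'\ge a$ and $b'\ge b$ of $K_X$ with
$|\F_X(a')-\F_X(b')|\le\F_X(a)-\F_X(b)$. But $b'=b$ because $b$ is maximal, and
$\F_X(a')>\F_X(a)$ because $a'\ne a$. This is a contradiction.
\end{proof}

\end{document}
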